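\documentclass{article}
\usepackage[a4paper,top=2.54cm,bottom=2.54cm,left=3.17cm,right=3.17cm]{geometry}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dx}{\,\mathrm{d}x}

\title{\textbf{A Short Proof of the Tight Strong Competitive Ratio\\ for Single-Seller Online Trading}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{secretary problem variant trading} (SPVT), one seller and $n$ buyers visit an intermediary in uniformly random order, and the intermediary trades online so as to leave the seller's item with an agent of high price. Chen, Hu, Wang, Xiong and Ye proved that the best competitive ratio against the highest of the $n+1$ prices, called the \emph{strong} ratio, is at most $\frac{4e^2}{e^2+1}\approx3.523$ for every $n$ and tends to this value as $n\to\infty$, even if the seller's price is zero.

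We give a short, self-contained proof of their theorem. The upper bound follows from one conditioning and one integral. For the lower bound, we let the prices depend on ratios of independent uniform variables, a classical device from the game of googol. One inequality about the time of sale then bounds all randomized algorithms, including those that use the numerical prices. The proof needs no Ramsey theory, no reduction to comparison-based algorithms and no linear program, and it gives the explicit error term $50/(n+1)$.
\end{abstract}

\section{Introduction}

In the secretary problem \cite{ferguson}, the owner of an item receives $n$ offers in random order and must accept or reject each one on the spot. Waiting for about $n/e$ offers and then taking the first one that beats all its predecessors secures the best offer with probability about $1/e$. It is easy to show that no rule based on comparisons does asymptotically better. It takes more care to exclude rules that exploit the sizes of the offers. The same difficulty arises in the trading problem considered here.

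\paragraph{Online trading model.}
In \emph{secretary problem variant trading} (SPVT), the item initially belongs to a seller, who is shuffled among $n$ buyers. An intermediary meets these $n+1$ \emph{agents} in turn and learns their prices. It has one chance to acquire the item, and can pass it only to a buyer who comes later. The outcome is worth the price of the agent left with the item. The \emph{strong} competitive ratio compares this with the highest price of any agent.

\paragraph{Related work.}
Random-order trading through an intermediary was introduced by Koutsoupias and Lazos \cite{kl}. For a single seller, Chen et al.\ \cite{chen24} placed the best asymptotic strong ratio between $3.258$ and $4.189$. Chen, Hu, Wang, Xiong and Ye \cite{chen26} then determined it to be $\frac{4e^2}{e^2+1}$; theirs is the only earlier proof we know. Their upper bound expresses the success probability of an algorithm as a sum of three double integrals, which depend on the seller's rank, and shows by computing differences that this sum is monotone in the rank. Their lower bound has three stages. It symmetrizes an arbitrary algorithm, applies the infinite hypergraph Ramsey theorem as in \cite{correa} to make it nearly comparison-based, and solves the dual of a linear program in the style of \cite{bjs}.

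\paragraph{Other related work.}
The best-choice problem with visible numbers is known as the game of googol. Uniform observations with an unknown range were studied by Stewart \cite{stewart} and Samuels \cite{samuels}. Ferguson \cite{ferguson} used a Pareto prior on the range to show that seeing the numbers can be made almost worthless, and Gnedin \cite{gnedin} solved the game exactly. Gravin, Sun and Tang \cite{gst} construct input distributions under which comparison-based algorithms are nearly optimal for any online problem with an ordinal objective. Their general theorem could replace the Ramsey step of \cite{chen26}, but it rests on a substantial inductive construction, and the comparison-based problem would still have to be solved.

\paragraph{Our contribution.}
We reprove the main theorem of \cite{chen26}. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:upper} shows that the algorithm of \cite{chen26} has strong ratio at most $\frac{4e^2}{e^2+1}$ for every $n$ (Theorem~\ref{thm:upper}). Section~\ref{sec:lower} shows that every randomized algorithm has strong ratio at least $\frac{4e^2}{e^2+1}-\frac{50}{n+1}$, even when the seller's price is zero and the buyers' prices are distinct positive integers (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). Table~\ref{table:compare} compares the two proofs. The separate results of \cite{chen26} on the \emph{weak} ratio, whose benchmark must respect the arrival order, are not treated here.

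\begin{table}[H]
\caption{Two proofs of the tight strong ratio}\label{table:compare}
\centering
\small
\begin{tabular}{lll}
\hline
Step & Proof in \cite{chen26} & This paper\\
\hline
Analyzing the algorithm & Monotonicity in the seller's rank & One conditioning\\
Handling numerical prices & Symmetrization, Ramsey's theorem & Scaling (Lemma~\ref{lma:scale})\\
Bounding the success probability & Linear program and its dual & Inequality \eqref{eq:key}\\
Error in the lower bound & $o(1)$ & $50/(n+1)$\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Continuous arrival times go back to Bruss \cite{bruss}, and looking at the best predecessor of the best agent is the usual way to analyze a secretary rule. Our ratios of uniform variables are Ferguson's Pareto mixture with shape parameter $1$, and Lemma~\ref{lma:scale} is a known property of that mixture, which we prove for completeness. Spacing prices geometrically and averaging over a random instance \cite{yao} are standard. What we add is a comparison that removes the seller's rank from the upper bound, the use of this mixture for SPVT, and the direct argument of Lemma~\ref{lma:time}. The inequality behind that lemma can be viewed as an aggregate of the linear constraints in \cite{bjs,chen26}, but we obtain it from a single case distinction.

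\section{Preliminaries}\label{sec:pre}

An instance with $n\ge1$ buyers is a nonzero vector $\bX=(X_1,\dots,X_{n+1})$ of nonnegative prices, the last of which is the seller's. The agents arrive in uniformly random order. An online algorithm knows $n$, may be randomized, and sees the role (buyer or seller) and price of each agent on arrival. It may buy the item when the seller arrives. While holding the item, it may sell to the buyer who has just arrived. All decisions are final.

\paragraph{Optimization objective.}
The \emph{welfare} is the price of the agent who has the item at the end, and is $0$ if the intermediary is left with it. We write $\alg(\bX)$ for the expected welfare of an algorithm $\alg$.

\paragraph{Offline optimum.}
The strong benchmark and the best strong competitive ratio are
\[
\opt(\bX)=\max_{1\le i\le n+1}X_i,\qquad
\rho_n=\inf_{\alg}\,\sup_{\bX}\frac{\opt(\bX)}{\alg(\bX)}.
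\]

\section{Strong competitive ratios}\label{sec:strong}

Throughout, let
\[
a=\frac1e,\qquad c=\frac{1+a^2}{4}=\frac{e^2+1}{4e^2}\approx0.284,
\]
and note that $\int_a^1\dt/t=1$. We show that $\rho_n\le1/c$ for all $n$ and that $\rho_n\to1/c$.

\subsection{The best predecessor: upper bounding the strong ratio}\label{sec:upper}

Rank the agents by price. Ties are broken by independent uniform tags, which we regard as fixed since they are independent of the arrival order. An agent is a \emph{record} if it ranks above all earlier agents. The following is Algorithm~1 of \cite{chen26}.

\begin{algorithm}[H]
\caption{The trading rule of \cite{chen26}}\label{alg:main}
Draw $n+1$ independent uniform numbers from $[0,1]$, and call the $i$-th smallest the \emph{time} of the $i$-th agent to arrive. Let $s$ be the seller's time.

Buy the item, unless the seller is a record and $s>1-a$.

If the item was bought, sell it to the first record, if any, after time $\max\{s,a\}$.
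\end{algorithm}

Because the arrival order is uniformly random, the agents' times are independent and uniform on $[0,1]$.

\begin{theorem}\label{thm:upper}
For every $n$ and $\bX$, Algorithm~\ref{alg:main} leaves the item with the best agent with probability at least $c$. Hence its strong competitive ratio is at most $\frac{4e^2}{e^2+1}$.
\end{theorem}

\begin{proof}
If the seller is the best agent, it is a record and keeps the item with probability $a>c$. So suppose that the best agent is a buyer $b$. Condition on the time $t$ of $b$, where $t>a$. The seller precedes $b$ with probability $t$. Assume that it does, and condition also on the set $P$ of agents preceding $b$. Their times are independent and uniform on $[0,t]$.

Let $u$ be the time of the best member of $P$. There is no record strictly between $u$ and $t$, so $b$ receives the item whenever the intermediary buys and $u\le\max\{s,a\}$. We claim that this has probability at least
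\[
f(t)=\frac12+\frac{a^2}{2t^2}.
\]

Suppose that the best member of $P$ is a buyer. The disjoint events $u<s$ and $s<u\le a$ have probabilities $1/2$ and $a^2/(2t^2)$. The intermediary buys in both: in the first the seller is not a record, and in the second $s<a<1-a$.

Suppose instead that the best member of $P$ is the seller. Then $u=s$, and it suffices that $s\le1-a$, which has probability $\min\{1,(1-a)/t\}$. This is at least $f(t)$, because for $a\le t\le1$ we have $f(t)\le1$ and
\[
tf(t)=\frac12\Bigl(t+\frac{a^2}{t}\Bigr)\le\frac{1+a^2}{2}<1-a.
\]

The claim follows, and $b$ receives the item with probability at least
\[
\int_a^1tf(t)\dt=\frac{1-a^2}{4}+\frac{a^2}{2}=c.\qedhere
\]
\end{proof}

\subsection{A hidden scale: lower bounding the strong ratio}\label{sec:lower}

Fix any algorithm and put $N=n+1$. We run the algorithm on a random instance in which the seller's price is $0$. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. The variable $U_1$ belongs to no agent and serves only as a hidden scale. Number the buyers $2,\dots,N$ in order of arrival, and give buyer $k$ the price
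\[
Z_k=N^{\lceil N^3\,U_k/U_1\rceil}.
\]
The seller is the $S$-th agent to arrive, where $S$ is independent of the $U_k$ and uniform on $\{1,\dots,N\}$. Thus buyer $k$ comes after the seller exactly when $S<k$. Since $Z_2,\dots,Z_N$ are exchangeable, the arrival order is uniformly random given the multiset of prices, as the model requires.

Let $\cF_k$ be the $\sigma$-field generated by $S$, the algorithm's random bits, and the ratios $U_j/U_1$ for $j\le k$. It determines whether the algorithm sells to buyer $k$. Let $B$ be the index of the largest of $U_1,\dots,U_N$, which is uniform on $\{1,\dots,N\}$ and independent of $S$. The first lemma says that the prices seen so far do not indicate whether the maximum is still to come.

\begin{lemma}\label{lma:scale}
For $0\le k\le N$ and $E\in\cF_k$, we have $\bp(E\cap\{B\le k\})=\frac kN\,\bp(E)$.
\end{lemma}

\begin{proof}
The cases $k=0$ and $k=N$ are trivial. Otherwise fix $U_{k+1},\dots,U_N$, which are independent of $\cF_k$, and let $m$ be their maximum. Conditioning on $B>k$ now makes $(U_1,\dots,U_k)$ uniform on $(0,m)^k$. This only scales the vector by $m$, so the law of the ratios is unchanged, and $S$ and the random bits are unaffected. Hence $\bp(E\mid B>k)=\bp(E)$. So $E$ is independent of $\{B\le k\}$, an event of probability $k/N$.
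\end{proof}

Set $\tau=k$ if the algorithm sells to buyer $k$ and $U_k=\max\{U_1,\dots,U_k\}$, and set $\tau=\infty$ if there is no such $k$. Then $\{\tau=k\}\in\cF_k$, and
\begin{equation}\label{eq:order}
S<\tau\le B\quad\text{whenever $\tau$ is finite.}
\end{equation}
To make $\tau=B$ likely, an algorithm must sell both often and late. The next lemma limits how well it can do both.

\begin{lemma}\label{lma:time}
$\bp(\tau=B)\le c+1/N$.
\end{lemma}

\begin{proof}
Let $q(t)=\bp(\tau\le Nt)$ for $0\le t\le1$. By \eqref{eq:order} and Lemma~\ref{lma:scale},
\begin{equation}\label{eq:win}
\bp(\tau=B)=\sum_{k=1}^N\bp(\tau=k,\,B\le k)=\sum_{k=1}^N\frac kN\,\bp(\tau=k)=q(1)-\int_0^1q(t)\dt.
\end{equation}

Fix $t\in[a,1]$ and put $k=\lfloor Nt\rfloor$. If $\tau$ is finite, then by \eqref{eq:order} either $\tau\le k$ and $B\le k$, or $B>\max\{k,S\}$. By Lemma~\ref{lma:scale}, the first event has probability $\frac kN\,q(t)\le t\,q(t)$. The second has probability
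\[
\sum_{j=k+1}^N\frac1N\cdot\frac{j-1}{N}\le\int_{k/N}^1x\dx\le\frac{1-t^2}{2}+\frac tN.
\]
Therefore
\begin{equation}\label{eq:key}
q(1)\le t\,q(t)+\frac{1-t^2}{2}+\frac tN.
\end{equation}
Divide by $t$ and integrate over $[a,1]$. Since $\int_a^1\dt/t=1$ and $q\ge0$, we obtain
\[
q(1)\le\int_0^1q(t)\dt+\Bigl(\frac12-\frac{1-a^2}{4}\Bigr)+\frac1N.
\]
The term in parentheses equals $c$, so \eqref{eq:win} completes the proof.
\end{proof}

It remains to pass from this probability to the welfare.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ and every randomized online algorithm $\alg$, there is an instance $\bX$, with seller's price $0$ and distinct positive integers as buyers' prices, such that
\[
\alg(\bX)\le\Bigl(c+\frac4{n+1}\Bigr)\opt(\bX).
\]
\end{theorem}

\begin{proof}
Let $D$ be the event that $Z_2,\dots,Z_N$ are distinct. As $U_1<1$, the equality $Z_j=Z_k$ forces $|U_j-U_k|<N^{-3}$, which has probability at most $2N^{-3}$ for $j\ne k$. There are fewer than $N^2/2$ pairs, so $\bp(D^{\mathsf c})\le1/N$.

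Let $R\in[0,1]$ be the welfare divided by the highest price. If $D$ holds, $B\ne1$ and $\tau\ne B$, then buyer $B$ has the highest price and does not get the item. Since the buyers' prices are distinct powers of $N$, in this case $R\le1/N$. Using $R\le1$ and Lemma~\ref{lma:time},
\[
\be[R\mid D]\le\be[R\,\mathbf 1_D]+\bp(D^{\mathsf c})
\le\Bigl(\bp(B=1)+\bp(\tau=B)+\frac1N\Bigr)+\frac1N
\le c+\frac4N.
\]
The left side is an average of $\alg(\bX)/\opt(\bX)$ over instances of the stated form, so one of them satisfies the bound.
\end{proof}

Since $1/(c+x)\ge1/c-x/c^2$ for $x\ge0$ and $4/c^2<50$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the tight ratio.

\begin{corollary}\label{cor:main}
For every $n\ge1$,
\[
\frac{4e^2}{e^2+1}-\frac{50}{n+1}\le\rho_n\le\frac{4e^2}{e^2+1},
\]
and the lower bound holds even when the seller's price is fixed at $0$. In particular, $\lim_{n\to\infty}\rho_n=\frac{4e^2}{e^2+1}$.
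\end{corollary}

\section{Conclusion and future work}

Both halves of the theorem of \cite{chen26} reduce to an elementary integral over $[1/e,1]$. The lower bound uses one hard distribution for all algorithms, and Lemma~\ref{lma:scale} is the only information it needs about what an algorithm can learn from the prices. Under the weak benchmark, buyers other than the best one also matter. It would be interesting to know whether an equally simple distribution gives a tight lower bound there.

\end{document}
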